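# Free-configuration Sampling in High Dimensions: Replacing the Rejection Factor by the Splice Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This document studies how far learning can reduce the cost of rejection sampling in high dimensions. If the free space fills a fraction $p$ of $[0,1]^d$, each sample costs $1/p$ collision checks, which can be exponential in $d$.

We present a sampler that recombines pieces of known free configurations using only a one-bit collision checker. Its cost is governed by the *splice number* $w$, which measures the dependence across a single coordinate. For every Borel free space with $p>0$, it can be trained on $\tilde O(w)$ independent uniform free samples. It then returns any number of samples, at $\tilde O(w)$ checks each, from a law whose expected total variation distance from uniform is at most $\epsilon$. Here $\tilde O$ hides a polynomial in $d$, $1/\epsilon$ and $\ln(1/p)$. Among samplers that improve on rejection sampling by a sufficient constant factor, both bounds are worst-case optimal up to such polynomials.

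For a serial arm of unit size and unknown shape, tested against arbitrary obstacles, $w$ is polynomial in $d$, $1/\epsilon$ and $1/\sigma$. This requires one configuration of clearance above $3\sigma$, and holds for most safety margins in $[0,\sigma]$. For these arms a second algorithm lowers the rejection rate to $\epsilon$ after polynomially many uniform free samples, whereas a kd-tree can need exponentially many leaves.

## I. Introduction

This document continues the study begun by Bialkowski, Otte and Frazzoli [1], [2]. They observed that the constant factor lost to rejection sampling can be large, and proposed a kd-tree sampler designed to converge to the uniform distribution on the free space. Their analysis gives no rate. The factor matters most for robots with many joints, and there a tree of boxes can need exponentially many leaves to be useful (Proposition 13). We ask what can be achieved from few free samples.

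Our answer has three parts.

- **Any free space.** With the training samples supplied by rejection sampling, $n$ approximately uniform samples cost $\tilde O(w/p+nw)$ checks instead of $n/p$ (Theorem 6). We assume no connectivity, boundary regularity or short description of the free space.
- **Optimality.** Neither the training cost nor the cost per sample can be improved in the worst case, apart from the hidden polynomial (Theorem 7).
- **Robots.** For kinematic trees with bounded branching, one configuration of good clearance, and most safety margins, $w$ is at most a polynomial divided by $s$. Here $s$ is the probability that the parts on the two sides of a joint miss each other, given that all other tests pass. If no such pairs of parts are tested, the rejection rate can be made arbitrarily small (Theorem 14).

The splice number depends on the order of the coordinates, which we take as given. The polynomials have high degree, and we report no experiments.

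Earlier nonparametric guarantees deteriorate with dimension. Rejection rates are roughly $n^{-1/d}$ for Lipschitz densities [3] and for regular sets [4]. The closest work that avoids this is in query learning. Angluin [6] identifies finite automata from representative positive examples and membership queries. Gopalan, Klivans and Meka [5] learn sets with approximately few distinct sections, but to additive error, which is uninformative above $p$. Our second algorithm adapts their use of representative prefixes to relative error. Our first needs no finite-state structure.

Positive examples with queries are studied for classification in [7]. Samples are used to initialize Markov chains, under a spectral assumption, in [8]. Tensor trains are applied to configuration spaces in [9], [10].

We borrow several other ideas. Joining pieces of valid configurations appears in polymer simulation [11] and evolutionary Monte Carlo [12]. Our training rule is the stochastic gradient method for semi-discrete entropic optimal transport [13], analyzed as in [14]. The truncation in Lemma 2 follows [15]. Summarizing part of a known arm by one pose is classical [16], and averaging over the margin is a form of smoothed analysis [17].

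## II. Algorithm

Let $S_F\subset[0,1]^d$ be a Borel set of volume $p>0$. Let $\nu$ be the uniform law on $S_F$, with density $f_F$. A *check* reveals whether one point lies in $S_F$. A *seed* is an independent sample from $\nu$, and rejection sampling produces one in $1/p$ expected checks. Real arithmetic, exponentials and uniform random numbers have unit cost.

For $j\in\{1,\dots,d\}$ we write a configuration as $(x,u,z)$. The *head* $x$ holds the first $j-1$ coordinates, $u$ is coordinate $j$, and the *tail* $z$ holds the rest. Our first method keeps one `Layer` for each $j$ (Table I). Its parameters are integers $N,T$ and reals $\Lambda,\delta$.

**Table I. The `Layer` data structure**

| field | type | description |
|---|---|---|
| $z[1..N]$ | vectors in $[0,1]^{d-j}$ | tails of $N$ seeds |
| $\theta[1..N]$ | reals in $[0,\Lambda]$ | logarithmic weights of the tails |

**Algorithm 1**

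```
Probe(j, x, θ)
 1  for i = 1..N
 2      u[i] ← SampleUniform([0,1])
 3      χ[i] ← CollisionFree(x, u[i], Layer[j].z[i])
 4  if every χ[i] = 0, return fail
 5  π[i] ← χ[i] exp(θ[i]) / Σ_k χ[k] exp(θ[k]), for each i
 6  return (u, π)

Train(j)
 7  Layer[j].z ← tails of seeds 1..N;  θ_1 ← 0
 8  for t = 1..T
 9      (u, π) ← Probe(j, head of seed N+t, θ_t)
10      if the probe failed, θ_{t+1} ← θ_t
11      else θ_{t+1} ← θ_t − Λδ(π − 1/N), entries clipped to [0,Λ]
12  Layer[j].θ ← (θ_1 + ... + θ_T)/T

GenerateSample()
13  x ← empty vector
14  for j = 1..d
15      (u, π) ← Probe(j, x, Layer[j].θ); if it failed, return fail
16      draw i from π and append u[i] to x
17  return x
```

All layers are trained on the same $N+T$ seeds. A stored tail only witnesses that a partial configuration can be completed, and every output coordinate is newly drawn. The last probe checks the output itself, so a returned configuration is always free.

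Tails that fit many heads are overrepresented among the seeds, possibly by an exponential factor. Line 11 corrects this by steering all tails toward being selected equally often.

The second method makes no checks after training. It splits $[0,1]$ into $q$ equal intervals and builds a layered graph. A node $v$ in layer $j$ stores a vector $v.x\in[0,1]^j$, a child $v.c[J]$ for each interval $J$, and a mass $v.M$. It represents the set
$$H(v)=\bigcup_J J\times H(v.c[J])\subset[0,1]^{d-j},$$
whose volume is $v.M$. A non-null node of layer $d$ represents the one-point space $[0,1]^0$, of volume 1. A null node represents the empty set.

**Algorithm 2**

```
BuildGraph()
 1  layer d ← one node for each of N new seeds, with x = seed, M = 1
 2  for j = d down to 1
 3      add a null node, with M = 0, to layer j
 4      for each of N new seeds
 5          add a node v to layer j−1;  v.x ← first j−1 coordinates
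 6          for each interval J
 7              for each v' in layer j with v'.M > 0
 8                  check T independent points
                        (v.x, SampleUniform(J), Descend(v'))
 9                  score(v') ← v'.M (2F/T − 1), if F of them are free
10              v.c[J] ← node of highest score (mass 0 scores 0)
11          v.M ← average of v.c[J].M over J
12  return the first node of layer 0 as the root
```

`Descend(v)` picks $J$ with probability proportional to $v.c[J].M$, draws the next coordinate uniformly from $J$, and continues from $v.c[J]$. Its result is uniform on $H(v)$. This is the weighted descent of [1], except that nodes may share children.

## III. Analysis

We first prove that Algorithm 1 is accurate on every free space. We write $|\cdot|$ for Lebesgue measure and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants.

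Once training is complete, calls are independent and identically distributed. The *error* of a trained sampler is the distance in $\mathrm{TV}$ between $\nu$ and the law of one call, with `fail` counted as an outcome outside $S_F$.

Fix $j$. Let $a(x)$ and $b(z)$ be the densities of the head and tail of a seed, taken to be 1 for an empty block. Let $\mu$ be the law with density $a(x)b(z)$. It joins the head of one seed, a uniform coordinate, and the tail of another seed. The density of $\nu$ with respect to $\mu$ is
$$\kappa_j(x,u,z)=\frac{f_F(x,u,z)}{a(x)\,b(z)},$$
which we set to zero where the denominator vanishes. For $0<\delta<1$, the **splice number** is
$$w(\delta)=\min\{w\ge1:\ \nu(\kappa_j>w)\le\delta\text{ for all }j\}.$$
For example, a cube of side $1/2$ has $1/p=2^d$ and splice number 2.

**Proposition 1.** We have $b\le1/p$ and $\nu(b<t)\le t$ for all $t>0$, and likewise for $a$. Moreover, $w(\delta)\le4/(p\delta^2)$.

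*Proof.* The first bound follows from $f_F\le1/p$, and the second from $\int b\,\mathbf 1\{b<t\}\le t$. Thus $a,b\ge\delta/2$ outside a set of $\nu$-probability at most $\delta$. ∎

In Lemmas 2–5 we fix a layer, write $\kappa=\kappa_j$, and assume
$$N\ge w(\delta)/\delta^2,\qquad T\ge N/\delta^2,\qquad \Lambda\ge\ln\frac{N}{p\delta}.\tag{1}$$
Let $z_1,\dots,z_N$ be the stored tails. Let $\xi=(x,u_1,\dots,u_N)$ consist of the head of an additional seed and the random numbers of a probe. Define
$$Y_i=\kappa(x,u_i,z_i),\qquad \bar Y=\frac1N\sum_iY_i,\qquad \hat g(u|x)=\frac1N\sum_i\kappa(x,u,z_i).$$
Let $g(u|x)$ be the conditional density of coordinate $j$ given the head, under $\nu$. Since $\mu$ and $\nu$ have the same head and tail marginals, almost surely
$$\mathbb E_\mu[\kappa\mid x]=1,\qquad \mathbb E_\mu[\kappa\mid z]=1,\qquad \mathbb E_\mu[\kappa\mid x,u]=g(u|x).\tag{2}$$

**Lemma 2.** $\mathbb E|\bar Y-1|\le3\delta$ and $\mathbb E\int_0^1|\hat g(u|x)-g(u|x)|\,du\le3\delta$.

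*Proof.* Both quantities compare an average of $N$ conditionally independent copies of $\kappa$ with its conditional mean. In the first we condition on $x$. In the second we condition on $x$ and a uniform $u$.

Split $\kappa=\kappa'+\kappa''$, where $\kappa'=\kappa\mathbf 1\{\kappa\le w(\delta)\}$. Since $\mathbb E_\mu\kappa'^2\le w(\delta)$, the average of $\kappa'$ has expected deviation at most $\sqrt{w(\delta)/N}\le\delta$. Since $\mathbb E_\mu\kappa''=\nu(\kappa>w(\delta))\le\delta$, the average of $\kappa''$ has expected deviation at most $2\delta$. ∎

Let $\pi^\theta$ be the vector of line 5, with $\pi^\theta=0$ if the probe fails. Define the convex function
$$\phi_\xi(\theta)=\ln\sum_i\chi_ie^{\theta_i}-\frac1N\sum_i\theta_i,$$
with $\phi_\xi=0$ if the probe fails. On success its gradient is $\pi^\theta-\mathbf 1/N$, which has Euclidean norm at most 1. Let $\Phi=\mathbb E_\xi\phi_\xi$, where the tails are held fixed.

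We compare the trained weights with
$$\theta_i^*=\ln\frac1{p\,b(z_i)}\ge0,$$
and write $\pi^*=\pi^{\theta^*}$. These weights are unknown to the algorithm. Since $Y_i=\chi_ie^{\theta_i^*}/a(x)$, on success we have $\pi_i^*=Y_i/(N\bar Y)$. Hence, whether or not the probe fails,
$$\|\pi^*-Y/N\|_1\le|1-\bar Y|.\tag{3}$$

**Lemma 3.** $\mathbb E\|\nabla\Phi(\theta^*)\|_1\le3\delta$.

*Proof.* Consider the vector $\nabla\phi_\xi(\theta^*)-(Y-\mathbf 1)/N$. On success it equals $\pi^*-Y/N$. On failure it equals $\mathbf 1/N$, and $\bar Y=0$. In both cases its $\ell_1$ norm is $|1-\bar Y|$.

By (2), $\mathbb E_\xi Y_i=1$ for each $i$. Therefore $\|\nabla\Phi(\theta^*)\|_1\le\mathbb E_\xi|1-\bar Y|$, and Lemma 2 applies. ∎

Training need not recover $\theta^*$, which may not even be identifiable. It does recover the selection probabilities.

**Lemma 4.** Let $\bar\theta$ be the weights of line 12. Then
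$$\mathbb E\,\tfrac12\|\pi^{\bar\theta}-\pi^*\|_1\le\delta+\sqrt{2\Lambda\delta}.$$

*Proof.* Let $G$ be the event $\theta^*\in[0,\Lambda]^N$. By Proposition 1 and (1), its complement has probability at most $Ne^{-\Lambda}/p\le\delta$.

Fix tails for which $G$ holds. Let $\theta^{(t)}$ be the iterates, $h_t$ the gradient used at step $t$, and $\gamma=\Lambda\delta$. Clipping does not increase the distance to $\theta^*$, so
$$\|\theta^{(t+1)}-\theta^*\|_2^2\le\|\theta^{(t)}-\theta^*\|_2^2-2\gamma\langle h_t,\theta^{(t)}-\theta^*\rangle+\gamma^2.$$
Given the past, $h_t$ has mean $\nabla\Phi(\theta^{(t)})$. Summing over $t$ and using convexity gives
$$\mathbb E\Phi(\bar\theta)-\Phi(\theta^*)\le\frac{N\Lambda^2}{2\gamma T}+\frac\gamma2\le\Lambda\delta.\tag{4}$$

Substituting line 5 into the definition of relative entropy gives
$$\mathrm{KL}(\pi^*\|\pi^{\bar\theta})=\phi_\xi(\bar\theta)-\phi_\xi(\theta^*)-\langle\nabla\phi_\xi(\theta^*),\bar\theta-\theta^*\rangle,$$
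where both sides are zero on failure. Average first over $\xi$, which is independent of training. On $G$ we have $\|\bar\theta-\theta^*\|_\infty\le\Lambda$. Thus (4) and Lemma 3 give
$$\mathbb E\big[\mathbf 1_G\,\mathrm{KL}(\pi^*\|\pi^{\bar\theta})\big]\le4\Lambda\delta.$$
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality bound the contribution of $G$ by $\sqrt{2\Lambda\delta}$. Its complement contributes at most $\delta$. ∎

**Lemma 5.** Let $P(\cdot|x)$ be the law of the coordinate, or failure, produced by lines 15–16 with the trained layer. Then
$$\mathbb E\,\mathrm{TV}\big(P(\cdot|x),g(\cdot|x)\big)\le7\delta+\sqrt{2\Lambda\delta}.$$

*Proof.* Let $\mathbb E_u$ average over $u_1,\dots,u_N$ only. For Borel $E\subset[0,1]$,
$$P(E|x)=\mathbb E_u\sum_i\pi_i^{\bar\theta}\mathbf 1\{u_i\in E\},\qquad \int_E\hat g=\mathbb E_u\sum_i\frac{Y_i}N\mathbf 1\{u_i\in E\}.$$
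By (3),
$$\int_Eg-P(E|x)\le\int_0^1|g-\hat g|+\mathbb E_u|1-\bar Y|+\mathbb E_u\tfrac12\|\pi^{\bar\theta}-\pi^*\|_1.$$
Because $g$ gives no mass to failure, the supremum of the left side over $E$ is the total variation distance. Now apply Lemmas 2 and 4. ∎

**Theorem 6.** Let $S_F$ be any Borel set of volume $p>0$, and let $0<\epsilon\le1/2$. For a sufficiently small absolute constant $c$, put
$$\delta=\frac{c\,\epsilon^2}{d^2\ln(d/(\epsilon p))},\qquad w=w(\delta).$$
With the smallest parameters satisfying (1), Algorithm 1 has expected error at most $\epsilon$. Training uses $O(w/\delta^4)$ seeds and $O(dw^2/\delta^6)$ checks. Each call uses $O(dw/\delta^2)$ checks. The other work is $O(d)$ per check.

If the seeds come from rejection sampling, training and $n$ calls use $\tilde O(w/p+nw)$ expected checks in total.

*Proof.* Fix the trained layers. Generate a call and a sample of $\nu$ one coordinate at a time, using a maximal coupling while their heads agree. The probability that they first disagree at step $j$ is at most
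$$\int\mathrm{TV}\big(P(\cdot|x),g(\cdot|x)\big)\,a(x)\,dx$$
for that layer. By Lemma 5 the expected error is at most $d(7\delta+\sqrt{2\Lambda\delta})$. This step needs no independence between layers.

Proposition 1 gives $N\le5/(p\delta^4)$, so $\Lambda\le C\ln(1/c)\ln(d/(\epsilon p))$. The expected error is therefore at most $\epsilon$ when $c$ is small.

The algorithm uses $N+T$ seeds, $dNT$ training checks, and at most $dN$ checks per call. The last claim follows from $w^2\le4w/(p\delta^2)$. ∎

Condition (1) consists of inequalities. It is therefore enough to know a lower bound on $p$ and an upper bound on the splice number, which then replace them in the costs.

We now show that both appearances of $w$ are necessary.

**Theorem 7.** Let $2\le w\le1/p$ be powers of two, and let $d\ge\log_2(w/p)$. Consider any sampler that trains on at most $n_0$ seeds and $Q$ checks, and then makes at most $B$ checks per call. Suppose its expected error is at most $1/4$ on every free space of volume $p$ for which all $\kappa_j\le w$ almost everywhere. Then
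$$B+1\ge3w/8.$$
If in addition $B+1\le1/(8p)$, then $n_0+4pQ\ge w/4$.

*Proof.* Take $K$ disjoint blocks of equal volume, each divided into $m$ cells of equal volume. Let $S_F$ consist of one independent uniformly chosen cell from each block.

Call a block *exposed* once it contains a seed, has returned a free answer, or has received $m/2$ checks. Given the history, the free cell of an unexposed block is uniform among at least $m/2$ candidates, independently of the other blocks. A check there succeeds with probability at most $2/m$. Hence training exposes at most $n_0+4Q/m$ blocks in expectation.

After training, let $U$ be the union of the free cells of the unexposed blocks. Reveal the exposed blocks and fix the randomness of a call. Until it hits $U$, the call follows a fixed sequence of at most $B$ checks and one output. It therefore outputs a point of $U$ with probability at most $2(B+1)/m$. Comparing with $\mathbb E\,\nu(U)$, the expected error, averaged over $S_F$, is at least
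$$1-\frac{n_0}K-\frac{4Q}{Km}-\frac{2(B+1)}m.\tag{5}$$

For the first claim take $m=w$, and form the blocks and cells by subdividing the first coordinate. Restrict $\log_2(1/(pw))$ other coordinates to $[0,1/2]$. The free space is a product of volume $p$. On it, $\kappa_1=w$ and the other $\kappa_j$ are at most 2. Let $K\to\infty$ in (5).

For the second claim take $K=w/2$ and $m=1/p$. Form the blocks by halving $\log_2K$ coordinates, and the cells by halving $\log_2m$ others. Consider a free cell whose head, $j$-th and tail factors have volumes $\alpha,\lambda,\beta$. On it,
$$f_F=\frac1{K\alpha\lambda\beta},\qquad a\ge\frac1{K\alpha},\qquad b\ge\frac1{K\beta}.$$
Thus $\kappa_j\le K/\lambda\le w$. Since (5) is at most $1/4$, the claim follows. ∎

Our next task is to bound the splice number of a robot. We use the following criterion.

**Lemma 8.** Fix $j$. If $S_F$ is covered by $m$ Borel sets $A_i\times[0,1]\times B_i$ of heads, coordinates and tails, then
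$$\nu\Big(\kappa_j>\frac{m\sum_i|A_i||B_i|}{p\,\delta^4}\Big)\le3\delta.$$

*Proof.* Discard sets of volume zero. Assign each point of $S_F$ to the first set containing it, and let $\nu_i$ be the mass assigned to set $i$. Put $t_i=|A_i||B_i|/p$ and $\Gamma=\sum_i\sqrt{t_i}$.

The points with $x\in A_i$ and $a(x)<\delta\nu_i/|A_i|$ have mass at most $\delta\nu_i$. The same holds for tails. The sets with $\nu_i<\delta\sqrt{t_i}/\Gamma$ are assigned total mass at most $\delta$. Outside these exceptions, of total mass at most $3\delta$, a point assigned to set $i$ satisfies
$$\kappa_j\le\frac{t_i}{\delta^2\nu_i^2}\le\frac{\Gamma^2}{\delta^4}.$$
Finally, $\Gamma^2\le m\sum_it_i$. ∎

A *robot* has rigid links $1,\dots,d$ of arbitrary shape. Body 0 is an arbitrary fixed obstacle set in $\mathbb R^3$. Joint $i$ attaches link $i$ to a parent of smaller index, by a rigid motion that depends only on coordinate $i$.

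We scale lengths so that the links and the origins of their frames always lie in the unit ball. The distance between poses $P,P'$ is $\max_{\|y\|\le2}\|Py-P'y\|$. We assume that changing one coordinate by $h$ changes each pose by at most $30h$. This holds for prismatic joints, and for revolute joints of at most one turn whose axes meet the unit ball.

Some list of pairs of bodies is *tested*. Let $R(r)$ be the set of configurations in which every tested pair is more than $r$ apart. We call $r$ the safety margin. For $r<0$, the set $R(r)$ is the whole cube.

For each $j$, choose at most $k$ *anchors* among links $1,\dots,j$, where $k\ge1$. They must include each of these links that has a child of index above $j$. A tested pair *crosses* $j$ if it consists of a non-anchor link of index at most $j$ and a link of index above $j$. Define $R_j(r)\supset R(r)$ by ignoring the pairs that cross $j$. For $S_F\subset R(r)$, put
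$$s=\min_j\frac{|S_F|}{|R_j(r)|}.$$

Three cases for a serial arm with $S_F=R(r)$ illustrate these definitions.

- If links are tested only against obstacles, we can take $k=1$. No pair crosses, and $s=1$.
- If links at most $k$ apart in the chain are also tested, we use the last $k$ links as anchors. Again no pair crosses.
- With arbitrary self-collision tests and $k=1$, the number $s$ is the smallest conditional probability that the links before $j$ clear those after $j$. Self-collisions within either part are conditioned away. We prove no general lower bound on $s$.

Neither algorithm is told the shapes, the joint motions, the tested pairs or the anchors.

**Lemma 9.** Let $y,y'\in[0,1]^j$ give poses within $\eta/2$ of each other for every anchor. Suppose $(y,z^\circ)\in R_j(r)$ for some $z^\circ$, and $(y',z)\in R_j(r')$. Then $(y,z)\in R_j(\min\{r,r'-\eta\})$.

*Proof.* Distances among bodies $0,\dots,j$ depend only on $y$, so the tested ones exceed $r$. Any other noncrossing pair involves only body 0, anchors, and links above $j$.

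With $z$ fixed, each link above $j$ is rigidly attached to body 0 or to an anchor. In the latter case its points have norm at most 2 in the anchor's frame. Replacing $y'$ by $y$ thus moves each of these bodies by at most $\eta/2$. ∎

From now on we assume that $R(3\sigma)$ is nonempty for some $0<\sigma\le1$, and put $L=d\ln(60d/\sigma)$.

**Lemma 10.** Let $V(r)$ be $|R(r)|$ or $|R_j(r)|$. Then $V(2\sigma)\ge e^{-L}$, and for $0<\eta\le\sigma$,
$$\int_0^\sigma\ln\frac{V(r-\eta)}{V(r+\eta)}\,dr\le2\eta L.$$

*Proof.* Changing every coordinate by at most $\sigma/(60d)$ changes distances by at most $\sigma$. So $R(2\sigma)$ contains a cube of that side, which gives the first claim.

The function $h=-\ln V$ therefore lies in $[0,L]$ on $(-\infty,2\sigma]$. The integral equals $\int_{\sigma-\eta}^{\sigma+\eta}h-\int_{-\eta}^{\eta}h$. ∎

Given $\eta\le\sigma$, partition the possible poses into at most $(C/\eta)^6$ Borel cells of diameter at most $\eta/6$. The *class* of $y\in[0,1]^j$ is the list of the cells of its anchors. There are at most $m=(C/\eta)^{6k}$ classes. Let $q=\lceil180/\eta\rceil$. Moving one coordinate within one of the $q$ intervals changes each pose by at most $\eta/6$.

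**Corollary 11.** Let $0<\rho<1$. For all $r\in[0,\sigma]$ outside a set of measure at most $\rho\sigma$, every Borel $S_F\subset R(r)$ of positive volume satisfies
$$w(\delta)\le\frac1{s\,\delta^4}\Big(\frac{CdL}{\rho\sigma}\Big)^{6k+2}\qquad(0<\delta<1).$$

*Proof.* Take $\eta=\rho\sigma/(2dL)$. By Lemma 10 and Markov's inequality, outside margins of total measure $\rho\sigma$ we have $|R_j(r-\eta)|\le e|R_j(r)|$ for all $j$.

Fix $j$. For each interval $J$, partition the heads $x$ by the class of $(x,u_J)$, where $u_J$ is the midpoint of $J$. This divides the pairs $(x,u)$ into at most $mq$ disjoint sets $X_i\times J_i$. Let $A_i$ and $B_i$ be the sets of heads and tails of the points of $R_j(r)$ lying over $X_i\times J_i$. They are Borel because $R_j(r)$ is relatively open.

The sets $A_i\times J_i\times B_i$ are disjoint and cover $S_F$. Let $(x,u,z)$ belong to one of them. There are points $(x,u',z')$ and $(x'',u'',z)$ of $R_j(r)$ over $X_i\times J_i$. The first shows that $(x,u,z')\in R_j(r-\eta)$. The anchor poses of $(x,u)$ and $(x'',u'')$ differ by at most $3\eta/6$. Lemma 9 now gives $(x,u,z)\in R_j(r-\eta)$. Hence
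$$\sum_i|A_i||B_i|\le q\,|R_j(r-\eta)|\le eqp/s.$$
Apply Lemma 8 to these $mq$ sets, with $\delta/3$ in place of $\delta$. ∎

We turn to Algorithm 2, with $m$ and $q$ determined by $\eta$ as above.

**Lemma 12.** Suppose that no tested pair crosses any $j$, and that $S_F=R(r)$. Let $0<\delta\le1/4$, and assume
$$|R(r-\eta)|-|R(r+\eta)|\le\delta^2p/2.\tag{6}$$
If $N\ge m/\delta$ and $T\ge\delta^{-2}\ln(2qN/\delta)$, then
$$\mathbb E\min\Big\{1,\frac{|H(\mathrm{root})\,\triangle\,S_F|}{p}\Big\}\le17d\delta.$$

*Proof.* For $y\in[0,1]^j$, let $Z^-(y)\subset Z(y)\subset Z^+(y)$ be its sets of completions in $R(r+\eta)$, $R(r)$ and $R(r-\eta)$. For a node made from a seed, put
$$\mathrm{err}(v)=\frac{|H(v)\triangle Z(v.x)|}{|Z(v.x)|}.$$
The denominator is almost surely positive. Let $e_j=\mathbb E\min\{1,\mathrm{err}(v)\}$ for such a node in layer $j$. Then $e_d=0$, and it suffices to prove $e_{j-1}\le e_j+17\delta$.

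We first examine the choice of children. Let $v$ lie in layer $j-1$, and write $x=v.x$. For an interval $J$ and a node $v'$ of layer $j$, define
$$f_J=q\int_J|Z(x,u)|\,du,\qquad D_J(v')=q\int_J|H(v')\triangle Z(x,u)|\,du.$$
If $\psi$ is the probability that a point in line 8 is free, then
$$D_J(v')=f_J-v'.M\,(2\psi-1),\qquad \psi\cdot v'.M\le f_J.$$
Let $D_J^*$ be the minimum of $D_J$ over layer $j$. The null node shows that $D_J^*\le f_J$.

By Hoeffding's inequality, with probability at least $1-\delta$ every estimate $F/T$ made for $v$ is within $\delta$ of its mean. In that event, a selected child of positive mass has $\psi\ge1/4$, so its mass is at most $4f_J$. A minimizer of $D_J$ has mass at most $2f_J$. Each score is wrong by at most $2\delta$ times the mass. Therefore
$$D_J(v.c[J])\le D_J^*+12\delta f_J.$$

Let $y=(x,u)$ be the first $j$ coordinates of the seed of $v$, and let $J(u)$ be the interval containing $u$. Given $x$, this interval is $J$ with probability $f_J/(q|Z(x)|)$. Summing over $J$, and allowing for inaccurate estimates, gives
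$$e_{j-1}\le13\delta+\mathbb E\big[D^*_{J(u)}/f_{J(u)}\big].\tag{7}$$

It remains to exhibit a good child. Call $y$ *stable* if $|Z^+(y)|\le(1+\delta)|Z^-(y)|$. An unstable $y$ satisfies
$$|Z(y)|\le\frac2\delta\big(|Z^+(y)|-|Z^-(y)|\big).$$
Since $y$ has density $|Z(y)|/p$, condition (6) makes it unstable with probability at most $\delta$.

Let $v'$ be the first seed node of layer $j$ whose vector is in the class of $y$. If the classes have probabilities $\nu_i$, no such node exists with probability $\sum_i\nu_i(1-\nu_i)^N\le m/N\le\delta$.

Given the deeper layers, the seed nodes of layer $j$ are independent and identically distributed. The first one in a class has the law of a node conditioned on that class. Since $y$ is independent of these nodes and has the same class probabilities,
$$\mathbb E\big[\min\{1,\mathrm{err}(v')\};\ v'\text{ exists}\big]\le e_j.$$

Suppose $y$ is stable and $v'$ exists. By Lemma 9, $Z(v'.x)$ lies between $Z^-(y)$ and $Z^+(y)$. By the choice of $q$, so does $Z(x,u')$ for every $u'\in J(u)$. Thus
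$$f_{J(u)}\ge|Z^-(y)|,\qquad D_{J(u)}(v')\le\big((1+\delta)\,\mathrm{err}(v')+\delta\big)|Z^-(y)|.$$
The ratio in (7) is always at most 1, so in this case it is at most $\min\{1,\mathrm{err}(v')\}+2\delta$. Its expectation is therefore at most $e_j+4\delta$, as required. ∎

Before collecting these results, we show that a partition into boxes cannot achieve them. Consider a serial arm with $d$ parallel prismatic joints. In configuration $y$, link $j$ is the point $(t_j/d,0,0)$, where $t_j=\sum_{i\le j}(y_i-1/2)$. Links are tested only against two walls, whose first coordinates are at least $1/d$ and at most $-1/d$. This robot has $k=1$ and no crossing pairs, and it admits $\sigma=1/(4d)$. For $r\in[0,\sigma]$,
$$S_F=R(r)=\{y:\ |t_j|<1-dr\text{ for all }j\}.$$

**Proposition 13.** For this arm, let a proposal density be constant on each box of a partition into at most $2^{d-2}$ axis-aligned boxes. If the law of an accepted proposal is within $1/2$ of $\nu$ in total variation, then the acceptance probability is at most $Ce^{-cd}$.

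*Proof.* From any allowed value of $t_{j-1}$, at least half the values of $y_j$ are allowed. Hence $p\ge2^{-d}$. Boxes of volume below $4^{-d}$ therefore have total $\nu$-mass at most $1/4$. So an accepted proposal lies in one of the remaining boxes with probability at least $1/4$.

Each remaining box has at least $d/2$ sides of length at least $1/16$. By the Berry–Esseen theorem there is an absolute $k_0$ such that a sum of $k_0$ independent uniform variables, with ranges of lengths in $[1/16,1]$, falls in any interval of length 4 with probability at most $1/2$. Adding independent terms preserves this bound.

Form $\lfloor d/(2k_0)\rfloor$ disjoint consecutive groups of coordinates, each containing $k_0$ long sides. In a free configuration, the increment of $t_j$ over each group lies in $(-2,2)$. The free fraction of the box is thus at most $2^{-\lfloor d/(2k_0)\rfloor}$. The overall acceptance probability is at most four times this. ∎

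The kd-tree of [1], [2] has $n+1$ leaves after $n$ accepted samples. On this arm it is therefore far from uniform or exponentially wasteful throughout its first $2^{d-2}-1$ accepted samples.

**Theorem 14.** Fix $k$. Consider a robot as defined above, with at most $k$ anchors for each $j$ and with $R(3\sigma)\ne\emptyset$. Let $0<\epsilon,\rho\le1/2$. For all margins $r\in[0,\sigma]$ outside a set of measure at most $\rho\sigma$, the following hold.

**(a)** For every Borel $S_F\subset R(r)$ of positive volume, Algorithm 1 attains expected error $\epsilon$ with at most
$$s^{-1}\,\mathrm{poly}\big(d,1/\sigma,1/\rho,1/\epsilon,\ln(1/s)\big)$$
seeds, and at most that many checks per call. Given the seeds, training takes time polynomial in this bound.

**(b)** Suppose no tested pair crosses any $j$, and $S_F=R(r)$. Then Algorithm 2 uses $\mathrm{poly}(d,1/\sigma,1/\rho,1/\epsilon)$ seeds, checks and operations. With probability at least $1-\epsilon$, the law of `Descend(root)` is within $\epsilon$ of $\nu$ in total variation. In that event each sample takes polynomial time, uses no checks, and collides with probability at most $\epsilon$.

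The polynomials depend only on $k$, and not on the shapes of the links or obstacles.

*Proof.* For (a), combine Theorem 6 with Corollary 11, using $\rho/2$. Lemma 10 gives $\ln(1/p)\le L+\ln(1/s)$.

For (b), put $\delta=\epsilon^2/(17d)$ and $\eta=\rho\sigma\delta^2/(16L)$. By Lemma 10, outside margins of measure $\rho\sigma/2$ we have
$$\ln\frac{|R(r-\eta)|}{|R(r+\eta)|}\le\delta^2/4,$$
which implies (6). Write $H=H(\mathrm{root})$. By Lemma 12 and Markov's inequality, $|H\triangle S_F|\le\epsilon p$ with probability at least $1-\epsilon$. The distance between the uniform laws on $H$ and $S_F$ is then
$$1-\frac{|H\cap S_F|}{\max\{|H|,p\}}\le\epsilon.\qquad∎$$

## IV. Summary

For approximately uniform sampling, the factor $1/p$ can be confined to training. Afterwards the cost per sample is governed by the splice number, and this dependence is optimal in the worst case. For the robots and margins of Theorem 14(b), polynomially many uniform free samples suffice to make the rejection rate small, even when the free volume is exponentially small.
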